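# The Price of Continuity in Sparse Neural Encoding: Sharp Exponents for General Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network that turns samples of a function into sparse dictionary coefficients is a continuous map. We determine what continuity costs when no incoherence is assumed. For $0<q<1$, the $\ell_q$-hull of a bounded dictionary has best $t$-term error $O(t^{1/2-1/q})$ in $L_2$. We prove that the optimal exponent for continuous encoders, in the worst case over dictionaries of polynomial size, is exactly $1/(2q)$. In the uniform norm, the classical exponent $1/q-1$ is exactly halved. The lower bounds hold for every depth, width, continuous activation and number of samples. They combine a local-to-global theorem for sparse signed measures with the Borsuk–Ulam theorem. The matching upper bounds hold for every bounded dictionary.

## 1 Introduction

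Sparse representations are a common explanation for the success of neural networks on high-dimensional inputs. Li, Huang, Feng, Zhou and Kutyniok (2026) develop this explanation for functional learning. Their convolutional encoder converts point samples into a sparse coefficient vector, with an error controlled by best sparse approximation. A decoder then exploits the sparsity.

Their framework is intended for general dictionaries. However, their encoder theorem requires the sparsity to stay below $\frac12(1+1/\mu)$, where $\mu$ is the mutual coherence of the sampled dictionary, and their explicit rates assume orthogonality. Classical sparse approximation needs neither condition. For every bounded dictionary, the functions with coefficients in the unit ball of $\ell_q$ have $t$-term approximations with $L_2$ error $O(t^{1/2-1/q})$ (DeVore and Temlyakov, 1996).

Can a sufficiently large network encoder attain this rate for every dictionary? If not, what is the correct rate? Our **contributions** answer both questions.

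- *A barrier for all networks.* For every $q<1$ there are dictionaries of size polynomial in $t$ on which each continuous $t$-sparse encoder has error at least $t^{-1/(2q)-\varepsilon}$ (Theorem 5).
- *A matching encoder.* For every dictionary of $N$ bounded functions, a ReLU encoder attains $t^{-1/(2q)+\varepsilon}$, up to a power of $\log N$ (Theorem 4). Both theorems have sharp analogues in the uniform norm.
- *A local-to-global theorem.* Sparse signed measures on the planar restrictions of polynomials that are almost consistent at points come from one global measure, whose sparsity is comparable to the average over the planes (Theorem 7).

Section 2 discusses earlier work and Section 3 fixes the setting. The rates are stated in Section 4, and the construction behind the lower bound in Section 5. Sections 6 and 7 give consequences and open problems. The main proofs are in the appendices.

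## 2 Related works

### 2.1 Neural sparse encoders

Unrolled thresholding networks go back to Gregor and LeCun (2010). The recovery guarantees of Papyan et al. (2017), Chen et al. (2018) and Li et al. (2026) assume incoherence. O'Neill et al. (2025) show that a one-layer encoder cannot perform exact sparse inference. Their obstruction comes from the architecture, whereas ours persists at any size.

### 2.2 Continuous nonlinear approximation

DeVore, Howard and Micchelli (1989) used the Borsuk–Ulam theorem to bound approximation with continuous parameter selection. For classical smoothness classes and systems, continuous selection attains the best $t$-term order (DeVore et al., 1993; Dũng, 2000). Best approximation by networks is generally discontinuous (Kainen et al., 1999), but this alone implies no loss of rate. Yarotsky (2018) found a rate gap for very deep networks, in which a single weight can store many bits.

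In Hilbert spaces, stable manifold widths are bounded by entropy numbers (Cohen et al., 2022). For our classes these widths decay at the best $t$-term rate, up to logarithms. Bounds through Bernstein widths, manifold widths or entropy therefore cannot detect the gap proved here. We know of no earlier determination of the continuous exponent for $q<1$ and general dictionaries.

### 2.3 Local consistency tests

The signed measures in Section 5 are real versions of the super-assignments of Dinur, Kindler, Raz and Safra (2003). They proved a consistency lemma and composed it recursively, following Arora and Safra (1998). Their evaluation set grows like a power of the norm of the assignment, which is too costly for a sharp exponent.

We use instead the lossless expanders of Kalev and Ta-Shma (2022), which build on Guruswami et al. (2009). Our gluing argument draws on Raz and Safra (1997) and Viderman (2015), and the passage from sets to measures on Berinde et al. (2008). Gotlib and Kaufman (2023) study agreement tests for lists.

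## 3 Preliminaries and Background

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|z\|_0$ for the number of nonzero entries of $z$. Let $\Omega$ be a compact set with a probability measure $\nu$. For functions, $\|\cdot\|_2$ is the $L_2(\Omega,\nu)$ norm and $\|\cdot\|_\infty$ is the supremum norm.

A *dictionary* is a family $\mathcal D_N=\{u_i\}_{i=1}^N\subset\mathcal C(\Omega)$ with $\|u_i\|_\infty\le1$. Put $Dz=\sum_i z_iu_i$ and $\lambda=\log(4N)$. For $0<q\le1$ and $\alpha>0$, define
$$A_q=\{Dz:\|z\|_q\le1\},\qquad A_1^\alpha=\Big\{Dz:\sum_i i^\alpha|z_i|\le1\Big\}.$$
The second class is the first example of Li et al. (2026).

### 3.2 Sparse approximation by continuous encoders

For compact $F\subset\operatorname{span}\mathcal D_N$ and $p\in\{2,\infty\}$, the best $t$-term error is
$$\sigma_t(F)_p=\sup_{f\in F}\ \inf_{\|z\|_0\le t}\|f-Dz\|_p .$$
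The classical estimates are
$$\sigma_t(A_q)_2\le C_q\,t^{1/2-1/q},\qquad \sigma_t(A_q)_\infty\le t^{1-1/q}.\tag{1}$$
The second follows from Stechkin's inequality: if $\|z\|_q\le1$, the entries outside the $t$ largest have $\ell_1$ norm at most $t^{1-1/q}$.

**Definition 1.** The *continuous $t$-term error* is
$$\sigma_t^c(F)_p=\inf_E\ \sup_{f\in F}\|f-DE(f)\|_p,$$
where $E:F\to\mathbb R^N$ ranges over continuous maps with $\|E(f)\|_0\le t$ for all $f$.

Neither the coefficients nor the Lipschitz constant of $E$ are restricted. This quantity is exactly the limit of what network encoders can do.

**Lemma 2.** *The value $\sigma_t^c(F)_p$ is unchanged if $E(f)$ must be a ReLU network applied to finitely many point samples of $f$.*

## 4 Rates of continuous sparse approximation

### 4.1 Encoders for arbitrary dictionaries

On the two convex classes, the classical $L_2$ rates survive up to a logarithm.

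**Proposition 3.** *For every dictionary and every $t\ge1$,*
$$\sigma_t^c(A_1)_2\le C\sqrt{\lambda/t},\qquad \sigma_t^c(A_1^\alpha)_2\le C_\alpha\, t^{-\alpha-1/2}\sqrt{\log 2t}.$$

This is a continuous form of the known comparison between sparse approximation and Gelfand widths (see, e.g., Winckelman, 2026), and we use it as a tool. For $0<q<1$, set
$$\gamma_2=\frac1{2q},\qquad \gamma_\infty=\frac12\Big(\frac1q-1\Big).$$

**Theorem 4 (Upper bound).** *Let $0<q<1$, $p\in\{2,\infty\}$ and $\varepsilon>0$. There is $C=C(q,\varepsilon)$ such that, for every dictionary and every $t\ge1$,*
$$\sigma_t^c(A_q)_p\le C\lambda^C\,t^{-\gamma_p+\varepsilon}.$$

The encoder, constructed in Appendix B, first compresses $f$ into about $s$ continuous coordinates. It then interpolates $s$-term approximants over a triangulation, which activates about $s^2$ atoms. For $p=2$, Proposition 3 encodes the residual.

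### 4.2 A matching lower bound

The squaring in this construction cannot be avoided.

**Theorem 5 (Lower bound).** *Let $0<q<1$, $p\in\{2,\infty\}$ and $\varepsilon>0$. There is $C=C(q,\varepsilon)$ such that, for every sufficiently large $t$, some dictionary on $[0,1]$ with Lebesgue measure has $N\le t^C$ and*
$$\sigma_t^c(A_q)_p\ge t^{-\gamma_p-\varepsilon}.$$

Thus $\gamma_p$ is the supremum of the exponents that continuous encoders can guarantee on dictionaries of polynomial size. It is strictly smaller than the exponent in (1) for every $q<1$.

The hard inputs form a cube of dimension only about $\sqrt t$. The dictionary forces the encoder to spend about $\sqrt t$ atoms on each continuous degree of freedom.

## 5 Local consistency of sparse measures

### 5.1 Label systems

A *measure* on a finite set is a real vector indexed by that set. For a map $T$, we write $T\mu$ for the pushforward of $\mu$. Pushforward is linear and increases neither $\|\cdot\|_1$ nor $\|\cdot\|_0$.

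Let $\mathbb F$ be a finite prime field. Define $\chi(1)=1$ and $\chi(v)=-1$ for all other $v\in\mathbb F$.

**Definition 6.** A *label system* is a finite directed multigraph without loops or isolated vertices. Each vertex $i$ carries a finite $\mathbb F$-vector space $V_i$ of *labels*, and each edge $e:i\to j$ carries a linear map $T_e:V_i\to V_j$. The *width* is $\max_i\dim V_i$. Some vertices with $V_i=\mathbb F$ are designated as *terminals*.

An *assignment* $z$ consists of a measure $z_i$ on each $V_i$. Its defect and output are
$$\operatorname{def}z=\sum_{e:i\to j}\|T_ez_i-z_j\|_1,\qquad \operatorname{out}z=\Big(\sum_v z_i(v)\chi(v)\Big)_{i\text{ terminal}}.$$
A *solution* is an assignment of unit point masses with zero defect.

Each label will become one atom of the dictionary.

### 5.2 A plane-versus-point test

Fix integers $d\ge3$, $m\ge2$ and $n,t\ge1$, and set
$$L=4t,\qquad h=\lfloor(Lmn)^{1/(m-1)}\rfloor+1,\qquad R=10^4dmhn.\tag{2}$$
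Assume $\#\mathbb F>\max\{L^2,R\}$. Let $V\subset\mathbb F[X_1,\dots,X_d]$ be the space of polynomials with $\deg_{X_j}<n_j$ for all $j$, where $1\le n_j\le n$.

A *flat* $\phi\subset[R]^d$ is obtained by fixing some coordinates to values $\phi_j$. *Points* have no free coordinate, and *planes* have two. The restriction $v|_\phi$ is the residue of $v$ modulo the polynomials $(X_j-\phi_j)^m$, with $j$ ranging over the fixed coordinates. Let $V_\phi$ be the space of these residues. Sets are restricted by taking images, and measures by pushforward.

The label system $\mathcal T(V)$ has a vertex with labels $V_\phi$ for each point and each plane $\phi$. A restriction edge leads from every plane to each of its points.

**Theorem 7.** *For every assignment $z$ of $\mathcal T(V)$ with $\|z\|_0\le t$, there is a measure $\mu$ on $V$ such that*
$$\|\mu\|_0\le(3/R)^{d-2}\|z\|_0,\qquad \sum_{P\in[R]^d}\big\|\mu|_P-z_P\big\|_1\le2000^d\operatorname{def}z .$$

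### 5.3 Hard systems of polynomial size

The planes of $\mathcal T(V)$ have too many labels for Theorem 5. Applying the test recursively to its own label spaces reduces the width to a constant and gives the following result.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Fix $d\ge3$, let $t$ be sufficiently large, and let $n$ be the least integer with $n^{2d-2}\ge16\cdot3^dt$. Put $k=n^d$. There is a label system with $k$ terminals, at most $n^{d+c}$ vertices, maximum degree at most $n^c$, and at most $t^{C_d}$ labels in total, such that:*

1. *Every vector in $\{\pm1\}^k$ is the output of a solution.*
2. *For every continuous map $z$ from $[-1,1]^k$ to assignments with $\|z(x)\|_0\le t$, some $x$ satisfies*
$$\|\operatorname{out}z(x)-x\|_1+\operatorname{def}z(x)\ge k/n .$$

Theorems 7, 8 and 5 are proved in Appendix C.

## 6 Consequences for sparse-aware networks

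### 6.1 Larger sparsity budgets and small coherence

The encoder theorem of Li et al. (2026) bounds the error by a multiple of $\sigma_s$, plus a term that vanishes with depth. For general dictionaries, such a bound fails even with a polynomial factor and almost $s^2$ active atoms.

**Corollary 9.** *Let $0<\delta<1$ and $A>0$. There is $q<1$ such that, for all large $s$, some dictionary of size polynomial in $s$ satisfies*
$$\sigma^c_{\lfloor s^{2-\delta}\rfloor}(A_q)_2>s^A\,\sigma_s(A_q)_\infty .$$

*Proof.* Apply Theorem 5 with $\varepsilon=1$, and use (1). The left side is at least $s^{-1/q+\delta/(2q)-2}$, and the right side is at most $s^{A+1-1/q}$. Choose $q<\delta/(2A+6)$. ∎

**Corollary 10.** *For $p=2$, the dictionary in Theorem 5 can be chosen with mutual coherence $O(t^{-q\varepsilon/3})$ in $L_2$.*

*Proof.* Start with the dictionary for $\varepsilon/3$, which consists of cosine polynomials (Appendix C.4). Put $H=\lceil t^{q\varepsilon/3}\rceil$ and choose distinct unused cosines $\omega_{i,l}$, $l\in[H]$. Replace $u_i$ by the atoms
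$$u_{i,l}=\tfrac13\Big(H^{-1}u_i+\omega_{i,l}-H^{-1}\textstyle\sum_{l'}\omega_{i,l'}\Big).$$
Their coherence is $O(1/H)$. Since $\sum_lu_{i,l}=u_i/3$, the new class contains $(3H^{1/q})^{-1}$ times the old one. Orthogonal projection onto the old span turns a new encoder into an old one with no larger error or sparsity. ∎

### 6.2 Discussion

Table 1 compares the exponents. The classical $L_2$ exponent is the sum of $1/q-1$, from keeping the largest coefficients, and $1/2$, from randomly sampling the rest. Continuity halves the first part and preserves the second.

| Class and norm | Best $t$-term approximation | Network encoders |
|---|---|---|
| $A_1$ in $L_2$ | $1/2$ | $1/2$ |
| $A_1^\alpha$ in $L_2$ | $\alpha+1/2$ | $\alpha+1/2$ |
| $A_q$ in $L_2$, $q<1$ | $1/q-1/2$ | $1/(2q)$ (**this paper**) |
| $A_q$ in $L_\infty$, $q<1$ | $1/q-1$ | $(1/q-1)/2$ (**this paper**) |

*Table 1: Worst-case decay exponents over dictionaries of polynomial size.*

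The lower bound concerns encoders that output sparse coefficients continuously. It does not apply to hard thresholding or top-$k$ selection, or to networks that approximate a functional without forming such coefficients. The upper bound controls the sparsity of the code, but not the size of the network.

## 7 Conclusion and future work

For general dictionaries of polynomial size, continuous encoders attain the classical exponent on $A_q$ at $q=1$ and at no smaller $q$. For $q<1$ the correct $L_2$ exponent is $1/(2q)$.

Three questions remain. The factors $t^{\pm\varepsilon}$ might be replaceable by logarithms. The exponent in $L_p$ for $1<p<\infty$, $p\ne2$, is not determined here. Finally, our hard dictionaries are specially constructed, and we do not know whether a gap occurs for standard redundant systems.

## Appendix A. Proofs of Lemma 2 and Proposition 3

**Proof of Lemma 2.** ReLU networks are continuous. Conversely, let $E$ be a continuous encoder. Choose at most $N$ points on which sampling is injective on $\operatorname{span}\mathcal D_N$. Then $E$ is a continuous function of the samples on a compact set, so a ReLU network approximates each coordinate uniformly within any $\delta>0$.

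Append the soft threshold $v\mapsto(v-\delta)_+-(-v-\delta)_+$. The resulting output is supported in the support of $E(f)$, and the error grows by at most $2N\delta$. ∎

**Proof of Proposition 3.** We may assume $t\ge3$. Let $K$ be either class, and let $a$ be a linear map into $\mathbb R^{t-1}$. The vertices of the polytope $a(K)$ are images of scaled signed atoms in $K$. Triangulate it without adding vertices. Barycentric coordinates give a continuous $t$-sparse map $E$ with $DE(f)\in K$ and $a(DE(f))=a(f)$. Hence $f-DE(f)\in2K\cap\ker a$.

We use the low $M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986). A symmetric compact convex set $K$ in a Euclidean space has a central section of codimension at most $j$ and radius at most
$$Cj^{-1/2}\,\mathbb E\sup_{f\in K}\langle G,f\rangle,$$
where $G$ is standard Gaussian. For $A_1$, the expectation is at most $\sqrt{2\lambda}$, which proves the first bound.

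For $A_1^\alpha$, put $j=\lfloor(t-1)/2\rfloor$ and use $j$ coordinates of $a$ for the inner products with $u_1,\dots,u_j$. Their kernel meets $K$ inside the absolutely convex hull of $\{i^{-\alpha}\pi u_i:i>j\}$, where $\pi$ projects orthogonally onto that kernel. Summing over dyadic blocks of indices bounds the Gaussian expectation for this hull by $C_\alpha j^{-\alpha}\sqrt{\log2j}$. Apply the estimate with $j$ further coordinates. ∎

## Appendix B. Proof of Theorem 4

On $\operatorname{span}\mathcal D_N$ define the norm $\|f\|_{\mathcal D}=\min\{\|z\|_1:Dz=f\}$. Its unit ball is $A_1$, and it dominates $\|\cdot\|_\infty$. Call a continuous map $a:A_q\to\mathbb R^n$ an *$r$-sketch* if
$$\|f-g\|_{\mathcal D}\le|a(f)-a(g)|+r\qquad\text{for all }f,g\in A_q .$$

**Lemma 11.** *Let $a:A_q\to\mathbb R^n$ be an $r$-sketch, $r>0$. Suppose that each $f\in A_q$ has an $s$-sparse vector $z_f$ with $\|z_f\|_1\le1$ and $\|f-Dz_f\|_{\mathcal D}\le\sigma$. Then there is a $(2n/r)$-Lipschitz map $c:\mathbb R^n\to\ell_1^N$, with $s(n+1)$-sparse values, such that $\|f-Dc(a(f))\|_{\mathcal D}\le3r+\sigma$.*

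*Proof.* Take the Kuhn triangulation of the grid with side $r/\sqrt n$. Its simplices have diameter $r$. For each vertex $y$, choose $f_y\in A_q$ minimizing $|a(f_y)-y|$. Set $c(y)=z_{f_y}$ and interpolate linearly. Each partial derivative has $\ell_1$ norm at most $2\sqrt n/r$, which gives the Lipschitz bound.

If $y$ is a vertex of a simplex containing $a(f)$, then $|a(f_y)-y|\le|a(f)-y|\le r$. Thus $\|f-f_y\|_{\mathcal D}\le3r$, and the error bound follows by convexity. ∎

**Lemma 12.** *There is a map $\Psi$ from $\frac12A_1$ to the unit sphere of $\mathbb R^{2N}$ with*
$$\tfrac12\|f-g\|_{\mathcal D}\le|\Psi f-\Psi g|\le2\sqrt{\lambda\|f-g\|_{\mathcal D}}.$$

*Proof.* Let $v$ range over the $2N$ signed atoms. The dual norm is $\|\theta\|_*=\max_v\theta(v)$. For $f\in\frac12A_1$, the function
$$\theta\mapsto\log\sum_ve^{\theta(v)}-\theta(f)$$
is at least $\frac12\|\theta\|_*$ everywhere and at most $\lambda$ at zero. It therefore has a minimizer $\theta_f$ with $\|\theta_f\|_*\le2\lambda$. By stationarity, the probability vector $\pi_f(v)\propto e^{\theta_f(v)}$ has barycenter $f$.

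Put $\Psi f=\sqrt{\pi_f}$. Cauchy–Schwarz gives $\|f-g\|_{\mathcal D}\le\|\pi_f-\pi_g\|_1\le2|\Psi f-\Psi g|$. In the other direction,
$$|\Psi f-\Psi g|^2\le\sum_v(\pi_f(v)-\pi_g(v))\log\frac{\pi_f(v)}{\pi_g(v)}=(\theta_f-\theta_g)(f-g)\le4\lambda\|f-g\|_{\mathcal D}.\qquad∎$$

The next lemma iterates the Johnson–Lindenstrauss and Kirszbraun argument of Cohen et al. (2022), recentering at each scale. Constants may depend on $q$ and $J$.

**Lemma 13.** *Let $J\ge1$, $1\le s\le N$ and $\beta=(1/q-1)J/(J+1)$. There is a $C\lambda s^{-\beta}$-sketch of dimension at most $Cs\lambda^J$.*

*Proof.* Define $\rho$ by $\rho^{J+1}=144^2\lambda s^{1-1/q}$. It suffices to find a $2\rho^J$-sketch. If $\rho\ge1$, the zero map works, so assume $\rho<1$. Note that $1/\rho\le(4N)^C$.

For $j=0,\dots,J$, we construct an $r_j$-sketch $a_j$ of dimension $n_j$, where
$$r_j=2\rho^j,\qquad n_j\le Cs\lambda^j,\qquad |a_j|\le(4N)^C.$$
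Start with $a_0=0$ and $n_0=1$. Given $a_j$ with $j<J$, apply Lemma 11 with exact representations to obtain $c$. Put
$$b(f)=\frac{f-Dc(a_j(f))}{6r_j}\in\tfrac12A_1,\qquad \delta=\frac{\rho^2}{144^2\lambda}.$$

By Stechkin's inequality and nets in coordinate subspaces, $A_q$ is covered by $e^{Cs\lambda}$ balls of radius $2s^{1-1/q}\le r_j\delta$ in $\|\cdot\|_{\mathcal D}$. By the bounds on $|a_j|$ and on the Lipschitz constant of $c$, the set $Dc(a_j(A_q))$ is covered by $e^{Cn_j\lambda}$ balls of radius $r_j\delta$. So $b(A_q)$ contains a $\delta$-net of size at most $e^{C(s+n_j)\lambda}$. Its image under $\Psi$ is a $(\rho/72)$-net of $\Psi b(A_q)$.

The Johnson–Lindenstrauss lemma maps this net into dimension $n'\le C(s+n_j)\lambda$, multiplying each distance by a factor in $[1,2]$. Kirszbraun's theorem extends the map from the net to a 2-Lipschitz map $G$ on $\mathbb R^{2N}$. Subtracting a constant, assume $G(0)=0$. Comparison with nearest net points gives
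$$|u-u'|\le|Gu-Gu'|+\rho/12\qquad\text{for }u,u'\in\Psi b(A_q).$$
Therefore
$$\|f-g\|_{\mathcal D}\le\frac{2n_j}{r_j}|a_j(f)-a_j(g)|+12r_j|G\Psi b(f)-G\Psi b(g)|+\rho r_j .$$
The map $a_{j+1}=\sqrt2\,\big(\tfrac{2n_j}{r_j}a_j,\ 12r_j\,G\Psi b\big)$ completes the induction. ∎

**Proof of Theorem 4.** If $t\ge N$, a linear right inverse of $D$ has zero error, so assume $t<N$. Lemmas 13 and 11, with Stechkin's inequality, give a continuous map $E_1$ such that
$$\|E_1(f)\|_0\le C_1s^2\lambda^J,\qquad \|f-DE_1(f)\|_{\mathcal D}\le C\lambda s^{-\beta},$$
where $C_1\ge1$. Take $s=\lfloor(t/(2C_1\lambda^J))^{1/2}\rfloor$. If $s=0$, then $t\le C\lambda^J$ and the zero encoder suffices.

Otherwise the residual has $\|\cdot\|_{\mathcal D}$ norm at most $C\lambda^Ct^{-\beta/2}$. Choose $J$ so that $\beta/2\ge\gamma_\infty-\varepsilon$. This proves the case $p=\infty$. For $p=2$, encode the rescaled residual by Proposition 3 with $\lfloor t/2\rfloor$ further terms. This multiplies the error bound by $C\sqrt{\lambda/t}$. ∎

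## Appendix C. Proofs of Section 5 and Theorem 5

### C.1 Proof of Theorem 7

Put $\eta=10^{-4}$. For a measure $\mu$ and real $\tau\ne0$, define the level set $[\mu]_\tau=\{v:\mu(v)/\tau\ge1\}$. Then
$$\int_{\mathbb R}\#\big([\mu]_\tau\,\triangle\,[\mu']_\tau\big)\,d\tau=\|\mu-\mu'\|_1.\tag{3}$$
Part (a) of the next lemma is a version of the theorem of Kalev and Ta-Shma (2022). We prove it because we need vector-valued polynomials and a small evaluation set.

**Lemma 14.** *Let $\psi$ be obtained from a flat $\phi$ by assigning independent uniform values to a prescribed set of free coordinates. Let $S\subset V_\phi$ have at most $L$ elements, and let $\mu$ be an $L$-sparse measure on $V_\phi$. Then:*

- (a) $\mathbb E\,\#(S|_\psi)\ge(1-\eta)\#S$.
- (b) $\|\mu\|_1\le2\,\mathbb E\|\mu|_\psi\|_1$.
- (c) $\mathbb E\int\#\big([\mu|_\psi]_\tau\,\triangle\,([\mu]_\tau)|_\psi\big)\,d\tau\le2\eta\|\mu\|_1$.

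*Proof.* (a) First let $S$ be a nonempty set of at most $L$ univariate polynomials of degree less than $n$. For $Q\in\mathbb F[Y_0,\dots,Y_{m-1}]$ with individual degrees less than $h$, write $Q[f]=Q(f,f',\dots,f^{(m-1)})$. This polynomial has degree less than $mhn$. Since $h^m>Lmhn$, some $Q\ne0$ satisfies $Q[f]=0$ for all $f\in S$. Choose one of minimal total degree.

Let $Y_r$ be the last variable occurring in $Q$, and put $Q_1=\partial Q/\partial Y_r$. As $h<\#\mathbb F$, we have $Q_1\ne0$. By minimality, $Q_1[f]\ne0$ for some $f\in S$. Let $y$ be a point where $Q_1[f](y)\ne0$.

Suppose that $g\in S\setminus\{f\}$ is congruent to $f$ modulo $(X-y)^m$. Then $w=g-f$ vanishes at $y$ to an exact order $e$ with $m\le e<n$. In the Taylor expansion of $Q[g]-Q[f]$, the term $Q_1[f]w^{(r)}$ has order exactly $e-r\ge1$. Every other term contains a factor $w^{(i)}$ with $i<r$, or a factor $(w^{(r)})^2$, and so has higher order. This contradicts $Q[g]=Q[f]=0$.

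Thus no other member of $S$ has the residue of $f$, for all but $mhn$ values of $y$. Remove $f$ and repeat. The expected number of residues of $S$ at a uniform $y\in[R]$ is therefore at least $(1-mhn/R)\#S$.

The same bound holds for polynomials with coefficients in a vector space. Indeed, since $\#\mathbb F>L^2$, a random linear functional on the coefficients keeps all members of $S$ distinct with positive probability, and it cannot increase the number of residues. Fixing at most $d$ coordinates in turn proves (a), because $dmhn/R=\eta$.

(b, c) Let $\mu'$ retain one entry of largest absolute value of $\mu$ in each fiber of the restriction. With $S_\tau=\{v:|\mu(v)|\ge\tau\}$, we have
$$\kappa:=\|\mu-\mu'\|_1=\int_0^\infty\big(\#S_\tau-\#(S_\tau|_\psi)\big)\,d\tau .$$
By (a), $\mathbb E\kappa\le\eta\|\mu\|_1$. Restriction is injective on the support of $\mu'$. Hence $\|\mu|_\psi\|_1\ge\|\mu\|_1-2\kappa$, which gives (b). Also $[\mu'|_\psi]_\tau=([\mu']_\tau)|_\psi$. By (3), the integral in (c) is then at most $2\kappa$. ∎

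Fix a flat $\phi$ and three of its free coordinates. Its $3R$ *slices* are obtained by fixing one of these three. A triple $\zeta=(x,y,z)\in[R]^3$ determines three slices. Below, $\sum_{\psi,\psi'}$ runs over their three unordered pairs, and all expectations are uniform.

**Lemma 15.** *Give each slice a list $S_\psi\subset V_\psi$ of size at most $L$. Put*
$$M=3\,\mathbb E_\psi\#S_\psi,\qquad \delta=\mathbb E_\zeta\sum_{\psi,\psi'}\#\big(S_\psi|_{\psi\cap\psi'}\,\triangle\,S_{\psi'}|_{\psi\cap\psi'}\big).$$
*If $M>0$ and $\delta\le M/400$, then some $v\in V_\phi$ has $v|_\psi\in S_\psi$ for more than half of the slices.*

*Proof.* Write $a\sim b$ if two labels on slices of different directions agree on their intersection. The *value at $\zeta$* of a label is its restriction to the intersection of all three slices. A *triangle at $\zeta$* consists of one member of each of the three lists, such that they agree pairwise and each is the only member of its list with its value at $\zeta$. Triangles at $\zeta$ are disjoint. A member of the three lists that belongs to no triangle is *uncovered* at $\zeta$.

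*Step 1: few members are uncovered.* Call a value at $\zeta$ spoiled if two members of one list share it, or if it is the restriction of an element of one of the three symmetric differences. Suppose that a member $a$ has an unspoiled value. It then has partners $b\sim a$ and $c\sim a$ in the other lists. Also $b$ has a partner in the list of $c$, and uniqueness forces this partner to be $c$. So $a$ is covered.

Let $\kappa$ be the number of members minus the number of values, summed over the three lists. By Lemma 14(a), $\mathbb E\kappa\le\eta M$. On average there are at most $\eta M+\delta$ spoiled values. The number of uncovered members is at most $\kappa$ plus three times the number of spoiled values. Its expectation is thus at most $4\eta M+3\delta\le M/100$. In particular, the expected number of triangles is at least $M/4$.

*Step 2: an anchor.* Take independent triples $\zeta_0=(x_0,y_0,z_0)$ and $\zeta=(x,y,z)$, and a triangle $(a,b,c)$ at $\zeta_0$. Call $\zeta$ *bad* for this triangle if $a$ is uncovered at one of
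$$(x_0,y,z),\qquad(x_0,y,z_0),\qquad(x_0,y_0,z),$$
or if the corresponding statement holds for $b$ or $c$. Each mixed triple is uniformly distributed. Hence the expected number of triangles at $\zeta_0$ for which $\zeta$ is bad is at most $3M/100$. We can therefore fix $\zeta_0$ and $(a,b,c)$ so that $\Pr(\zeta\text{ is bad})\le0.12$.

If $b$ is covered at $(x,y_0,z_0)$, its triangle contains $c$, by uniqueness and $b\sim c$. Call the third member $a_x$. Define $b_y$ and $c_z$ symmetrically.

Suppose that $\zeta$ is not bad. Then $a_x,b_y,c_z$ all exist. Since $b_y\sim a$ and $c_z\sim a$, the triangle containing $a$ at $(x_0,y,z)$ is $(a,b_y,c_z)$. So $b_y\sim c_z$. Symmetrically, $a_x\sim b_y$ and $a_x\sim c_z$.

*Step 3: interpolation.* Call $x$ *regular* if the conditional probability of a bad triple given $x$ is at most $1/4$, and likewise for $y$ and $z$. By Markov's inequality, at least $0.52R\ge n$ values in each direction are regular.

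If $x$ and $y$ are regular, then both $a_x$ and $b_y$ agree with $c_z$ for at least $R/2\ge n$ values of $z$. The degree bound in the third variable gives $a_x\sim b_y$. The same holds for the other regular pairs.

Let $n'$ be the degree bound of $V$ in the first of the three variables. Choose $n'$ regular values of $x$. Lagrange interpolation gives $v\in V_\phi$ that equals $a_x$ when the first variable is set to any of these values. For regular $y$, the polynomials $v|_y$ and $b_y$ coincide at these $n'$ values, so they are equal. Likewise $v|_z=c_z$ for regular $z$. Finally, for regular $x$, the labels $v|_x$ and $a_x$ coincide at all regular $y$, so they are equal. ∎

**Lemma 16.** *Give each slice a $t$-sparse measure $\mu_\psi$ on $V_\psi$, and put*
$$I=\mathbb E_\zeta\sum_{\psi,\psi'}\big\|\mu_\psi|_{\psi\cap\psi'}-\mu_{\psi'}|_{\psi\cap\psi'}\big\|_1 .$$
*There is a measure $\mu$ on $V_\phi$ with $\|\mu\|_0\le3\,\mathbb E\|\mu_\psi\|_0$ and $\mathbb E\|\mu_\psi-\mu|_\psi\|_1\le160I$.*

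*Proof.* Let $\ell=\mathbb E\|\mu_\psi\|_0$. Start with $G=\emptyset$ and write $U_\psi=\operatorname{supp}\mu_\psi\cup G|_\psi$. While some $v\notin G$ has $v|_\psi\in U_\psi$ for more than half of the slices, add it to $G$. Each addition increases $\mathbb E\#U_\psi$ by less than $1/2$. As long as $\#G\le L$, Lemma 14(a) gives
$$(1-\eta)\#G\le\mathbb E\#U_\psi\le\ell+\#G/2 .$$
So the process stops with $\#G\le3\ell\le3t<L$.

Choose $\mu$ supported in $G$ to minimize $\mathbb E\|\rho_\psi\|_1$, where $\rho_\psi=\mu_\psi-\mu|_\psi$. Each $\rho_\psi$ is supported in $U_\psi$ and is therefore $L$-sparse.

For $\tau\ne0$, no $v$ has $v|_\psi\in[\rho_\psi]_\tau$ for more than half of the slices. Such a $v$ would belong to $G$, and adding mass $\tau$ at $v$ would decrease the objective. By Lemma 15, the lists $[\rho_\psi]_\tau$ thus satisfy $M_\tau\le400\delta_\tau$.

Subtracting the restrictions of $\mu$ does not change $I$. Integrate over $\tau$, using (3) and Lemma 14(c). With $\mathcal M=3\,\mathbb E\|\rho_\psi\|_1$, we obtain
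$$\mathcal M\le400(I+4\eta\mathcal M).$$
Hence $\mathcal M\le480I$. ∎

**Proof of Theorem 7.** For a plane $\Pi$, set $\mu_\Pi=z_\Pi$. For a larger flat $\phi$, define $\mu_\phi$ inductively by Lemma 16. A plane lies in at most three of the $3R$ slices. Consequently,
$$\|\mu_\phi\|_0\le(3/R)^{\dim\phi-2}\sum_{\Pi\subset\phi}\|z_\Pi\|_0\le t,$$
so the lemma applies at every stage.

Put $e(\phi)=\mathbb E_{P\in\phi}\|\mu_\phi|_P-z_P\|_1$. Apply Lemma 14(b) to each difference in $I$, restricting it to points, and compare both terms with $z_P$. This gives $I\le12\,\mathbb E_\psi e(\psi)$. Hence
$$e(\phi)\le160I+\mathbb E_\psi e(\psi)\le2000\,\mathbb E_\psi e(\psi).$$
The same counting of planes now yields
$$R^{\dim\phi}e(\phi)\le2000^{\dim\phi-2}\sum_{\Pi\subset\phi}R^2e(\Pi).$$
For $\phi=[R]^d$, the last sum is $\operatorname{def}z$. ∎

### C.2 Reducing the width

From now on, fix $t$, $L=4t$, and a prime field with $L^2<\#\mathbb F\le2L^2$. We say that $\mathcal S'$ *simulates* $\mathcal S$ with constant $\Lambda\ge1$ if two conditions hold. First, every output of a solution of $\mathcal S$ is an output of a solution of $\mathcal S'$. Second, there is a map $\Delta$ from $t$-sparse assignments of $\mathcal S'$ to $t$-sparse assignments of $\mathcal S$ with
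$$\operatorname{def}\Delta z+\|\operatorname{out}\Delta z-\operatorname{out}z\|_1\le\Lambda\operatorname{def}z,\tag{4}$$
$$\|\Delta z-\Delta z'\|_1\le\Lambda\big(\|z-z'\|_1+\operatorname{def}z+\operatorname{def}z'\big).\tag{5}$$
Simulations with constants $\Lambda_1,\Lambda_2$ compose to one with constant $2\Lambda_1\Lambda_2$.

**Lemma 17.** *There are absolute constants $w_0,\Lambda_0$ with the following property. If $w_0\le w\le t$, every system of width at most $w$ is simulated, with constant $\Lambda_0$, by one of width at most $\sqrt w$. The number of edges and the maximum degree grow by a factor of at most $w^{17}L^{32w^{-1/100}}$.*

*Proof.* Put $b=\lceil w^{1/8}\rceil$. Use (2) with $d=16$, $n=2b$ and $m=\lceil w^{1/100}\rceil$. For large $w$, we have $R\le wL^{2/m}<\#\mathbb F$. The label spaces of planes and points have dimension at most $\max\{4b^2m^{14},m^{16}\}\le\sqrt w$.

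*Factoring the edges.* Name the variables $X_1,\dots,X_8,Y_1,\dots,Y_8$. Let $U$ be the space of polynomials in $X$ alone with individual degrees less than $b$. Since $\dim U\ge w$, we can identify each $V_i$ with a subspace of $U$ and choose a projection $\pi_i:U\to V_i$. For a terminal, use the constants and evaluation at $\mathbf 1=(1,\dots,1)$. Replace the map on an edge $e:i\to j$ by $T=T_e\pi_i:U\to U$.

Let $(\ell_\alpha)_{\alpha\in[b]^8}$ be the Lagrange basis of $U$, and put $g(X,Y)=\sum_\alpha\ell_\alpha(X)(T\ell_\alpha)(Y)$. Then
$$(Tu)(Y)=\sum_{\alpha\in[b]^8}g(\alpha,Y)\,u(\alpha).$$
So $T$ is a composition of ten maps: multiplication by $g$, eight summations of one variable over $[b]$, and the exchange of $X$ and $Y$. We take all intermediate spaces of the form in Section 5.2, with degree bounds at most $2b$. Subdivide every edge into these ten maps.

Each factor $A$ is *local* in the following sense. There are two parallel classes of planes, a bijection $\Pi\mapsto\Pi'$ between them, and linear maps $A_\Pi$ with
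$$(Av)|_{\Pi'}=A_\Pi(v|_\Pi).$$
For multiplication, any class works because restriction is a ring homomorphism. For summation, take planes on which the summed variable is free. The exchange simply permutes planes.

*The new system.* Replace each vertex $i$ of the subdivided graph by the test $\mathcal T$ of its polynomial space, with every test edge repeated $\deg(i)$ times. Replace each edge with map $A$ by the edges $\Pi\to\Pi'$ with maps $A_\Pi$. For each old terminal, add a new terminal, joined to the point $\mathbf 1$ of its test by evaluation.

The number of edges and the maximum degree grow by a factor of at most $CR^{16}$, which is within the stated bound. An old solution extends along the subdivided edges. Its restrictions form a new solution with the same output.

*Decoding.* Let $z$ be a $t$-sparse assignment. Let $\delta_i$ be its defect on the $i$-th test, without repetitions, so that $\sum_i\deg(i)\delta_i\le\operatorname{def}z$. Theorem 7 gives measures $\mu_i$ with total support at most $t$. By that theorem and Lemma 14(b) on each plane,
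$$\sum_P\|\mu_i|_P-z_{i,P}\|_1+\sum_\Pi\|\mu_i|_\Pi-z_{i,\Pi}\|_1\le C\delta_i .\tag{6}$$
For an edge $i\to j$ with local map $A$, Lemma 14(b) and (6) give
$$\|A\mu_i-\mu_j\|_1\le C(\delta_i+\delta_j)+2\sum_\Pi\|A_\Pi z_{i,\Pi}-z_{j,\Pi'}\|_1 .$$
The sum of these quantities over all edges is at most $C\operatorname{def}z$.

Set $(\Delta z)_i=\pi_i\mu_i$ at the old vertices. On an old edge,
$$T_e\pi_i\mu_i-\pi_j\mu_j=\pi_j(T\mu_i-\mu_j).$$
Telescoping along its ten factors gives $\operatorname{def}\Delta z\le C\operatorname{def}z$. The output estimate in (4) follows from (6) at $P=\mathbf 1$ and the new terminal edges. Finally, apply Lemma 14(b) to $\mu_i-\mu_i'$, restricted to points, and use (6) for both assignments. Summing over $i$ proves (5). ∎

### C.3 Proof of Theorem 8

*Construction.* Let $V$ consist of the polynomials in $d$ variables with individual degrees less than $n$. Use (2) with $m=\lceil\log_2L\rceil$. Then $h$ is bounded and $n\le R\le C_dn\log t$.

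Form $\mathcal S_0$ from $\mathcal T(V)$ by attaching a terminal to each point of $[n]^d$ through evaluation. By interpolation, every sign vector is the output of a solution. For large $t$, this system has at most $n^{d+1}$ edges, and its degree and width are at most $n^3$.

Apply Lemma 17 with $w=n^3,n^{3/2},n^{3/4},\dots$, as long as $w\ge w_*$, where $w_*$ is a large constant depending on $d$. The product of the growth factors is at most
$$n^{102}\,L^{64w_*^{-1/100}}\le n^{103},$$
if $w_*$ is large enough, because $L\le n^{2d}$. The final system $\mathcal S$ has at most $(2L^2)^{w_*}$ labels per vertex. This proves the size bounds and assertion 1. There are $O(\log\log t)$ steps, so $\mathcal S$ simulates $\mathcal S_0$ with constant $\Lambda\le(\log t)^C$.

*A continuous global measure.* Suppose that assertion 2 fails for some map $z$. Put $\theta=\Lambda/n$, which tends to zero as $t\to\infty$, and put $\ell=\lfloor k/8\rfloor$. Apply Theorem 7 to the test part of $\Delta z(x)$. It gives a measure $\mu_x$ on $V$ with
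$$\|\mu_x\|_0\le(3/n)^{d-2}t\le k/16\le\ell .$$
Define the linear map
$$\Gamma\mu=\Big(\sum_v\mu(v)\chi(v(P))\Big)_{P\in[n]^d},$$
which satisfies $\|\Gamma\mu\|_1\le k\|\mu\|_1$. By (4) and Theorem 7,
$$\|\Gamma\mu_x-x\|_1\le C_d\theta k .$$

The map $x\mapsto\mu_x$ need not be continuous, but its jumps are small. If $x$ and $x'$ are sufficiently close, then Lemma 14(b), Theorem 7, (5) and the uniform continuity of $z$ give
$$\|\mu_x-\mu_{x'}\|_1\le2R^{-d}\big(C_d\theta k+\|\Delta z(x)-\Delta z(x')\|_1\big)\le C_d'\theta=:\beta .$$
A fine partition of unity therefore yields a continuous map $\bar\mu$ with $\|\bar\mu(x)-\mu_x\|_1\le\beta$.

Let $\tilde\mu(x)$ be the soft threshold of $\bar\mu(x)$ at level $\beta/\ell$. At most $\ell$ entries outside the support of $\mu_x$ survive. Thus $\tilde\mu$ is continuous and $2\ell$-sparse, and $\|\tilde\mu(x)-\mu_x\|_1\le2\beta$. For large $t$, it follows that
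$$\|\Gamma\tilde\mu(x)-x\|_1<k/2\qquad\text{for all }x\in[-1,1]^k.\tag{7}$$

*The contradiction.* Identify $S^{4\ell}$ with the unit sphere of the real polynomials of degree at most $4\ell$. For $g\in S^{4\ell}$, let $x(g)$ be the vector $H(g(1),\dots,g(k))$ with its entries clipped to $[-1,1]$. This map is continuous and odd. Each $g$ has at most $4\ell\le k/2$ zeros. By compactness, for large $H$ we have $\|x(g)\|_1\ge k/2$ for every $g$.

Let $W$ be a real Vandermonde matrix with $4\ell$ rows and one distinct node for each element of $V$. Any $4\ell$ of its columns are independent, so $W$ is injective on $2\ell$-sparse vectors. Apply the Borsuk–Ulam theorem to $g\mapsto W\tilde\mu(x(g))\in\mathbb R^{4\ell}$. It gives $x$ with $\|x\|_1\ge k/2$ and $\tilde\mu(x)=\tilde\mu(-x)$. By (7), $\|2x\|_1<k$, a contradiction. ∎

### C.4 Proof of Theorem 5

Take the system of Theorem 8, and let $N$ be its total number of labels. Let $B:\mathbb R^N\to\mathbb R^M$ be the matrix of
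$$z\mapsto\big(\operatorname{out}z,\ (T_ez_i-z_j)_{e:i\to j}\big).$$
Each column has at most $g=n^c+1$ nonzero entries, all equal to $\pm1$.

Choose functions $\omega_1,\dots,\omega_M\in\mathcal C([0,1])$ bounded by one, as follows.

- For $p=2$, take $\omega_j(\xi)=\cos(2\pi j\xi)$. Then $\|\sum_jy_j\omega_j\|_2=|y|/\sqrt2$.
- For $p=\infty$, take piecewise linear functions that jointly attain every sign pattern. Then $\|\sum_jy_j\omega_j\|_\infty=\|y\|_1$.

The atoms $u_a=g^{-1}\sum_jB_{ja}\omega_j$ form a dictionary with $N\le t^{C_d}$.

Every $x\in[-1,1]^k$ can be written as $\sum_{j\ge1}2^{-j}x_j$ with $x_j\in\{\pm1\}^k$. The corresponding combination $z$ of solutions satisfies $Bz=(x,0)$ and $\|z\|_q^q\le C_qn^{d+c}$. With $\kappa=(C_qn^{d+c})^{-1/q}$, we conclude that
$$f_x=\kappa g^{-1}\sum_{l=1}^kx_l\,\omega_l\in A_q .$$

Let $E$ be a continuous $t$-sparse encoder on $A_q$, and put $z(x)=E(f_x)/\kappa$. By Theorem 8, there is an $x$ for which $y=Bz(x)-(x,0)$ has $\|y\|_1\ge k/n$. Moreover,
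$$DE(f_x)-f_x=\kappa g^{-1}\sum_jy_j\omega_j,\qquad \|y\|_0\le k+gt\le2gn^{2d}.$$
Using $|y|\ge\|y\|_1/\sqrt{\|y\|_0}$ when $p=2$, we obtain in both cases
$$\|f_x-DE(f_x)\|_p\ge n^{-2d\gamma_p-C_q'}$$
for large $t$, where $C_q'$ does not depend on $d$.

Finally, $n\le C_dt^{1/(2d-2)}$. Choose $d$ so large that $(2d\gamma_p+C_q')/(2d-2)<\gamma_p+\varepsilon$. The error is then at least $t^{-\gamma_p-\varepsilon}$ for all sufficiently large $t$. ∎
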